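# Minimax Adaptive Control for a Fleet of Identical Linear Systems: One More Plant Can Hurt

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fleet of $k$ identical linear plants, with a common unknown model from a finite set, is governed by one deterministic controller that measures all states. We ask how the minimal $l_2$-gain $\gamma_k$ depends on $k$. Elementary arguments show that the sequence converges and that $\gamma_{k+l}\le\max\{\gamma_k,\gamma_l\}$. We prove a converse: every non-negative sequence with these two properties is a uniform limit of gain sequences of problems with only two models. In particular, three plants can be arbitrarily harder to control than two. The minimal gains of *continuous* control laws can simultaneously be made to approximate any larger sequence with the same properties and the same limit. Hence continuity can cost an arbitrary factor already for a single plant. For other problems, the gains of continuous control laws oscillate forever, in a pattern determined by vector fields on spheres. The plant dimensions and cost weights depend on the sequences and on the accuracy.

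**Keywords:** adaptive control, dual control, collaborative learning

## 1. Introduction

Adaptive control with worst-case parameters and disturbances was formulated as a dynamic game by Didinsky and Başar (1994). Limits on the achievable $l_2$-gain were studied by Vinnicombe (2004) and Megretski (2004). For a finite set of linear models, Rantzer (2021) showed that the state and a Gram matrix of past data suffice for optimal control, and derived a gain bound for a switching control law. Synthesis based on that bound was developed by Cederberg et al. (2022). When only the sign of the state matrix is unknown, and an additional matrix inequality holds, the optimal law is known and is continuous (Rantzer, 2020). A recent explicit solution of the Bellman inequality for single-input systems uses randomization (Rantzer, 2026).

In parallel, there has been growing interest in fleets of plants that learn together. Several trajectories can be jointly informative when none is informative alone (van Waarde et al., 2020), and sharing data reduces regret under stochastic noise (Lee et al., 2024; Fallah et al., 2025). Known limits on the value of pooled data, such as those of Hanneke and Xu (2026), come from differences between the tasks.

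This paper joins the two subjects. The Gram matrices of identical plants can be added, so a fleet is again an instance of the problem in Rantzer (2021). *How does the minimal gain depend on the number of plants?* We have not found this question in the literature. It is natural to expect a decreasing sequence, since every new plant is a new experiment on the same model. However, it also brings a new disturbance.

We determine all possible sequences, up to arbitrarily small error. For example, for every $C>1$ there is a pair of models whose gains are close to $C,1,C,1,1,1,\ldots$ The method also applies to the question of whether a minimax adaptive controller must switch. Topological obstructions to continuous feedback are classical for nonlinear plants (Brockett, 1983), and the advantages of switching in adaptive control are discussed by Hespanha et al. (2003). Here we obtain two stable linear models for which every continuous control law, with any amount of memory, is suboptimal by an arbitrarily large factor.

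Section 2 gives notation. Section 3 states the problem and the elementary restrictions. Section 4 shows how two models can simulate a static game. Section 5 treats a special game governed by vector fields on spheres, and Section 6 proves the general result. Two lemmas are collected in an appendix.

## 2. Notation

We write $\langle X,Y\rangle=\operatorname{trace}(X^\top Y)$, $\|X\|^2=\langle X,X\rangle$ and $\|X\|_Q^2=\langle X,QX\rangle$. For a sequence of matrices, $\|W\|_2^2=\sum_t\|W_t\|^2$. Matrices stacked vertically are written $(X,Y)$. The function $\operatorname{sat}$ is the projection of $\mathbb R$ onto $[-1,1]$. When $r$ is given, $\mathcal D_k$ denotes the compact set $\{D\in\mathbb R^{r\times k}:D^\top D=I\}$. It is connected if $k<r$.

## 3. Minimax Adaptive Control of a Fleet

A *problem* consists of weights $Q\succ0$, $R\succ0$ and a finite set $\mathcal M\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$. A fleet of size $k$ evolves according to

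$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_0=0,\qquad U_t=\mu_t(X_0,\ldots,X_t),\tag{1}$$

where $X_t,W_t\in\mathbb R^{n\times k}$ and $U_t\in\mathbb R^{m\times k}$ have one column per plant. The control law $\mu$ *achieves the gain* $\gamma$ if

$$\sum_{t=0}^T\left(\|X_t\|_Q^2+\|U_t\|_R^2\right)\le\gamma^2\sum_{t=0}^T\|W_t\|^2\tag{2}$$

for all $(A,B)\in\mathcal M$, all $W$ and all $T\ge0$. This is the game of Rantzer (2021), started at the origin, for the models $(I_k\otimes A,I_k\otimes B)$.

Let $\gamma_k$ be the infimum of the achievable gains. Let $\gamma_k^c\ge\gamma_k$ be the infimum when every $\mu_t$ is required to be continuous.

**Theorem 1.** *For every problem, the inequality*

$$g_{k+l}\le\max\{g_k,g_l\},\qquad k,l\ge1,\tag{3}$$

*holds both for $g_k=\gamma_k$ and for $g_k=\gamma_k^c$. Moreover, $\gamma_k$ is constant for large $k$.*

*Proof.* For (3), split the fleet into two groups, control them separately and add the inequalities (2).

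Next let $k,k'\ge2n+m$ and let $\mu'$ be a control law for size $k'$. We control a fleet of size $k$ while simulating one of size $k'$, keeping $X_tX_t^\top=X_t'X_t'^\top$. Let $\mu'$ determine $U_t'$. By Lemma 7 in the Appendix, we can choose $U_t$ so that $(X_t,U_t)$ and $(X_t',U_t')$ have the same Gram matrix. Once $X_{t+1}$ is measured, the same lemma gives $X_{t+1}'$ such that $(X_t,U_t,X_{t+1})$ and $(X_t',U_t',X_{t+1}')$ have the same Gram matrix.

The two fleets then have equal costs and, for every model, equal disturbance norms. Hence $\gamma_k\le\gamma_{k'}$, and equality follows by symmetry. $\square$

## 4. Reduction to a Static Game

Fix $r\ge1$. A *static game* consists of an integer $p\ge1$ and matrices $G_j,H_j$, $j=1,\ldots,L$, each with $r+p$ columns. We require that for some $\theta>0$,

$$\|G_jY\|\ge\theta\|D\|\qquad\text{for all }j\text{ and all }Y=(D,P),\tag{4}$$

where $D$ has $r$ rows and $P$ has $p$ rows. The maximizer selects $D\ne0$, the minimizer answers with $P$, and the payoff is

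$$f(Y)=\max_j\frac{\|H_jY\|}{\|G_jY\|}.$$

A *response of size $k$* is a map $\Pi:\mathbb R^{r\times k}\to\mathbb R^{p\times k}$. Its value is $\rho(\Pi)=\sup_{D\ne0}f(D,\Pi(D))$. It is *$\kappa$-bounded* if $\|(D,\Pi(D))\|\le\kappa\|D\|$ for all $D$.

A pair $(g,g^c)$ of bounded non-negative sequences is called *$r$-realizable* if, for every $\delta>0$, there are a static game and a number $\kappa\ge1$ such that for all $k$:

- **(a)** Every response of size $k$ has value at least $g_k-\delta$, and some $\kappa$-bounded response of size $k$ has value at most $g_k+\delta$.
- **(b)** The same holds for continuous responses, with $g_k^c$ in place of $g_k$.

**Theorem 2.** *Suppose that $(g,g^c)$ is $r$-realizable and $\epsilon>0$. Then there is a problem with two models $(A_0\pm A_1,B)$, both with nilpotent state matrix, such that*

$$|\gamma_k-g_k|\le\epsilon\quad\text{and}\quad|\gamma_k^c-g_k^c|\le\epsilon\qquad\text{for all }k\ge1.\tag{5}$$

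*Remark 1.* In the construction, a disturbance $D$ and a probing input $P$ travel together along a delay line. At stage $j$, they produce evidence about the unknown sign in proportion to $\|G_jY\|$. One step later, they produce an error in proportion to $\|H_jY\|$, which can only be cancelled by using that sign. The scale grows so fast with $j$ that evidence from earlier stages is negligible. The same bit must therefore be learnt again at every stage.

*Proof.* Let $\bar g$ bound both sequences. Take $\delta>0$, with the corresponding game and $\kappa$, and put $\eta=\delta/\kappa$. Three more positive parameters $\lambda,\Lambda,\nu$ will be fixed in this order.

A plant has the states $d,h^1,\ldots,h^{L+1},s^1,\ldots,s^L,e^1,\ldots,e^L$ and the inputs $u^0,\ldots,u^L$, where $d\in\mathbb R^r$ and $u^0\in\mathbb R^p$. We use the same letters for the corresponding blocks of $X$ and $U$. With $Y_t=(d_t,u_t^0)$ and $j=1,\ldots,L$, the dynamics are

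$$\begin{aligned}
d_{t+1}&=w_t^d,\\
h^1_{t+1}&=\Lambda Y_t+w_t^{h,1},\\
h^{j+1}_{t+1}&=h_t^j+w_t^{h,j+1},\\
s^j_{t+1}&=\sigma\Lambda^{-1}\lambda^jG_jh_t^j+w_t^{s,j},\\
e^j_{t+1}&=\sigma\eta^{-1}\Lambda^{-1}\lambda^jH_jh_t^{j+1}+u_t^j+w_t^{e,j}.
\end{aligned}\tag{6}$$

The sign $\sigma=\pm1$ is unknown. The state matrix has the form $A_0+\sigma A_1$ and is nilpotent. The cost has weight $\eta^2I$ on $d,u^0,e^1,\ldots,e^L$ and weight $\nu^2I$ on all other states and inputs. We set $Y_t=0$ for $t<0$.

*Lower bound.* Suppose that $\mu$ achieves a gain $\gamma\le\bar g$. Taking $W=0$ in (2) shows that $U_0=0$, so $Y_0=0$. Given $D\ne0$, apply the disturbance

$$W_0=(D,0,\ldots,0),\qquad W_t=-\sigma A_1X_t\quad(t\ge1).$$

Then the states, the inputs and the numbers $\omega_t=(\sum_{\tau=0}^t\|W_\tau\|^2)^{1/2}$ do not depend on $\sigma$. Define $\Pi(D)=u_1^0$, so that $Y_1=(D,\Pi(D))$. This response is continuous if $\mu$ is.

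Since $Y_t$ does not depend on $W_t$, we may apply (2) with $T=t$ and with $W_t$ replaced by zero. This gives

$$\eta\|Y_t\|\le\bar g\,\omega_{t-1},\qquad t\ge1.\tag{7}$$

The delay line is undisturbed, so $h_t^j=\Lambda Y_{t-j}$. Hence $\omega_0=\omega_1=\|D\|$, and for $2\le t\le L+1$,

$$\omega_t\le\omega_{t-1}+\lambda^{t-1}\|G_{t-1}Y_1\|+\sum_{j=1}^{t-2}\lambda^j\left(\|G_jY_{t-j}\|+\eta^{-1}\|H_jY_{t-j-1}\|\right).$$

Let $\lambda\ge1$, and let the constants in $O(\cdot)$ depend only on the game, $\eta$ and $\bar g$. Assume inductively that $\omega_\tau=O(\lambda^{\tau-1}\|D\|)$ for $1\le\tau<t$. By (7), both $\|Y_{t-j}\|$ and $\|Y_{t-j-1}\|$ in the sum are at most $\bar g\,\omega_{t-j-1}/\eta=O(\lambda^{t-j-2}\|D\|)$. Therefore

$$\omega_t\le\lambda^{t-1}\|G_{t-1}Y_1\|+O(\lambda^{t-2}\|D\|).$$

Since (7) also gives $\|Y_1\|=O(\|D\|)$, the induction continues. In view of (4), we can now fix $\lambda$, independently of $k,\mu,D,\Lambda,\nu$, so that

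$$\omega_{j+1}\le(1+\delta)\lambda^j\|G_jY_1\|,\qquad j=1,\ldots,L.\tag{8}$$

Fix $j$ and change $W_t$ to zero for $t\ge j+2$. The input $U_{j+2}$ is still independent of $\sigma$, and

$$e^j_{j+3}=\sigma\eta^{-1}\lambda^jH_jY_1+u^j_{j+2}.$$

For at least one sign, $\eta\|e^j_{j+3}\|\ge\lambda^j\|H_jY_1\|$. Thus (2) and (8) give $\|H_jY_1\|\le(1+\delta)\gamma\|G_jY_1\|$. As $j$ and $D$ were arbitrary, $\rho(\Pi)\le(1+\delta)\gamma$. Gains above $\bar g$ need no argument, so

$$\gamma_k\ge\frac{g_k-\delta}{1+\delta},\qquad\gamma_k^c\ge\frac{g_k^c-\delta}{1+\delta}.\tag{9}$$

*Upper bound.* Let $\Pi$ be a $\kappa$-bounded response of finite value and use $u_t^0=\Pi(d_t)$. By causality, it suffices to consider disturbances of finite support. From (6),

$$s_t^j=\sigma\lambda^jG_jY_{t-j-1}+\tilde s_t^j,\qquad e_{t+1}^j=\sigma\eta^{-1}\lambda^jH_jY_{t-j-1}+u_t^j+\tilde e_{t+1}^j.$$

Each of the stacked signals $\tilde s$ and $\tilde e$ is a delayed block of $W$ plus $\Lambda^{-1}$ times a finite impulse response filter applied to $W$. The filter coefficients do not depend on $\Lambda$ or $k$. Fix $\Lambda$ so large that $\|\tilde s\|_2$ and $\|\tilde e\|_2$ are at most $(1+\delta)\|W\|_2$.

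Writing $Y$ for $Y_{t-j-1}$, use

$$u_t^j=-\hat\sigma\,\eta^{-1}\lambda^jH_jY,\qquad\hat\sigma=\operatorname{sat}\left(\frac{\langle s_t^j,G_jY\rangle}{\lambda^j\|G_jY\|^2}\right),$$

with $u_t^j=0$ if $Y=0$. A saturated sign estimate of this kind appears in Rantzer (2020). By (4) and $\kappa$-boundedness, the denominator vanishes only for $Y=0$. Since $|\hat\sigma|\le1$, the control law is continuous if $\Pi$ is.

For $Y\ne0$, we have $|\hat\sigma-\sigma|\le\|\tilde s_t^j\|/(\lambda^j\|G_jY\|)$. In all cases, it follows that

$$\eta\|e^j_{t+1}\|\le\rho(\Pi)\|\tilde s_t^j\|+\eta\|\tilde e^j_{t+1}\|.$$

Hence $\eta\|e\|_2\le(1+\delta)(\rho(\Pi)+\delta)\|W\|_2$. Also $\eta\|(d,u^0)\|_2\le\eta\kappa\|W\|_2=\delta\|W\|_2$.

The remaining signals $h,s,u^1,\ldots,u^L$ have joint norm at most $C\|W\|_2$, with $C$ independent of $k$ and $\Pi$. With $\nu=\delta/C$, the control law achieves the gain

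$$(1+\delta)(\rho(\Pi)+\delta)+2\delta.$$

Apply this to the responses in (a) and (b). Together with (9), it gives (5) when $\delta$ is small enough. $\square$

## 5. Fleets That Need Orthogonal Probing Signals

We first consider games that reward probing signals orthogonal to the disturbance and to each other. Write $k=2^{4a+b}k_0$ with $k_0$ odd and $0\le b\le3$. The Radon–Hurwitz number of $k$ is $\mathrm{RH}(k)=8a+2^b$. We use two classical results, for which see Adams (1962).

- *Hurwitz and Radon:* If $p<\mathrm{RH}(k)$, there are $O_1,\ldots,O_p\in\mathbb R^{k\times k}$ such that $D,DO_1,\ldots,DO_p$ are orthogonal and of equal length for every $D\in\mathbb R^{1\times k}$.
- *Adams:* If $p\ge\mathrm{RH}(k)$, the unit sphere in $\mathbb R^k$ does not carry $p$ continuous tangent vector fields that are linearly independent at every point.

**Theorem 3.** *Given $p\ge1$ and $\epsilon>0$, there is a problem with two models such that (5) holds with*

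$$g_k=\begin{cases}0&\text{if }k>p,\\1&\text{otherwise,}\end{cases}\qquad\qquad g_k^c=\begin{cases}0&\text{if }\mathrm{RH}(k)>p,\\1&\text{otherwise.}\end{cases}$$

*Remark 2.* For $p=1,2,4,8$, continuous control laws perform well exactly when the fleet size is a multiple of $2,4,8,16$, respectively. Thus the last statement of Theorem 1 fails for $\gamma_k^c$.

*Proof.* By Theorem 2, it is enough to show that the pair is $1$-realizable. Let $\kappa=\sqrt{p+1}$. Choose unit vectors $\alpha_1,\ldots,\alpha_L\in\mathbb R^{p+1}$ such that every unit vector is within distance $\delta^2/\kappa$ of one of them. Put

$$H_j=I,\qquad G_j=(I,\ \kappa\delta^{-1}\alpha_j^\top).$$

Then (4) holds and $f\le1$. If the rows of $Y$ are orthogonal and of equal length, then $\kappa\|\alpha_j^\top Y\|=\|Y\|$ for all $j$, so $f(Y)\le\delta$. If the rows are linearly dependent, then $\kappa\|\alpha_j^\top Y\|\le\delta^2\|Y\|$ for some $j$, so $f(Y)\ge1-\delta$.

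For $k>p$, every $D$ can be completed to a matrix of the first kind. For $k\le p$, every $Y$ is of the second kind, while the zero response has value at most one. This proves (a).

For $\mathrm{RH}(k)>p$, the linear response $\Pi(D)=(DO_1,\ldots,DO_p)$ gives matrices of the first kind. For $\mathrm{RH}(k)\le p$, every continuous response gives a matrix of the second kind at some unit vector $D$. Otherwise, projecting the rows of $\Pi(D)$ onto the orthogonal complement of $D$ would contradict the theorem of Adams. This proves (b). $\square$

**Example 1.** A small game already separates even from odd. Take $r=p=1$, $L=3$ and

$$G_j=I,\qquad H_j=\sqrt2\begin{bmatrix}\cos\phi_j&\sin\phi_j\end{bmatrix},\qquad\phi_j=30^\circ,\ 90^\circ,\ 150^\circ.$$

Since $\sum_jH_j^\top H_j=3I$, we have $f\ge1$, with equality when $D$ and $P$ are orthogonal and of equal length. If $Y$ has rank one, then $f\ge\sqrt2\cos30^\circ=\sqrt{3/2}$, with equality for $P=0$.

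The plant (6) has 18 states and 4 inputs. By the argument above, its gains can be made arbitrarily close to the following values.

| $k$ | 1 | 2 | 3 | 4 | 5 | $\cdots$ |
|---|---|---|---|---|---|---|
| $\gamma_k^2$ | 3/2 | 1 | 1 | 1 | 1 | $\cdots$ |
| $(\gamma_k^c)^2$ | 3/2 | 1 | 3/2 | 1 | 3/2 | $\cdots$ |

In an even fleet, the plants form pairs. Each probes with the disturbance of its partner, one of them with reversed sign. In an odd fleet, the hairy ball theorem rules out every continuous substitute.

## 6. The Possible Gain Sequences in the General Case

**Theorem 4.** *Let $g$ and $g^c$ be real sequences with $0\le g_k\le g_k^c$. Suppose that both satisfy (3) and that they converge to the same limit. Then, for every $\epsilon>0$, there is a problem with two models $(A_0\pm A_1,B)$, both with nilpotent state matrix, for which (5) holds.*

**Corollary 5.**

1. *A non-negative real sequence is a uniform limit of sequences $(\gamma_k)$ if and only if it converges and satisfies (3).*
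2. *Real numbers $g_k,g_k^c$, $k=1,\ldots,K$, can be approximated arbitrarily well by the gains $\gamma_k,\gamma_k^c$ of a problem if and only if $0\le g_k\le g_k^c$ and both lists satisfy (3) for $k+l\le K$.*

*Two models suffice in both statements.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, apply Theorem 4, with $g^c=g$ in the first case and with both lists extended by zeros in the second. $\square$

*Remark 3.* Let $C>1$ be arbitrary.

- The choice $g=g^c=(C,1,C,1,1,\ldots)$ shows that three plants can be about $C$ times harder than two.
- The choice $g=(1,1,\ldots)$, $g^c=(C,1,1,\ldots)$ shows that continuity can cost a factor of about $C$ in the single-plant problem of Rantzer (2021).
- Every set of positive integers that is closed under addition and has finite complement equals $\{k:\gamma_k<1\}$ for some problem.

*Remark 4.* These effects survive small changes of the models. Suppose that each matrix $[A\ \ B]$ is changed by some $\Delta$ with $\|\Delta(x,u)\|^2\le\delta^2(\|x\|_Q^2+\|u\|_R^2)$. Treating $\Delta(X_t,U_t)$ as an extra disturbance in (2) shows that $1/\gamma_k$ and $1/\gamma_k^c$ change by at most $\delta$, for all $k$.

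The proof of Theorem 4 forces the probing signals to form a representation of a matrix algebra, which is possible only in certain dimensions. Representations play a similar role in dimension bounds for nonlocal games (Slofstra, 2011).

We need some terminology. Suppose that a family of *recommended* matrices $Y=(D,P)$ is given, with varying numbers of columns. A *test* is a pair of matrices $E,F$ such that $\|FY\|\le\|EY\|$ for every recommended $Y$. A matrix $Y$ *fails* the test if $EY=0$ and $FY\ne0$. Lemma 8 in the Appendix turns tests into a static game.

**Lemma 6.** *Let $r\ge2$, and let $S$ be a set of positive integers that is closed under addition and contains all $k\ge r$. Put $\chi_k=0$ for $k\in S$ and $\chi_k=1$ otherwise. Then $(\chi,\chi)$ and $(0,\chi)$ are both $r$-realizable.*

*Proof.* Let $\mathcal A$ be the algebra of all real block diagonal matrices with a given list of block sizes, to be specified below. A *representation of size $k$* is a linear, multiplicative map $\pi:\mathcal A\to\mathbb R^{k\times k}$ with $\pi(I)=I$. Call it *standard* if $\pi(a)$ is obtained by placing copies of selected blocks of $a$ along the diagonal, with repetition allowed. Every representation is similar to a standard one (Lang, 2002, Chapter XVII).

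Choose a basis $a_0=I,a_1,\ldots,a_J$ of $\mathcal A$ with spectral norms at most one. Let $p=Jr$ and partition $Y=(Y^0,\ldots,Y^J)$ into blocks of $r$ rows, so that $Y^0=D$. All recommended matrices will have the form

$$Y=\big(D\pi(a_0),\ldots,D\pi(a_J)\big)\tag{10}$$

with $\pi$ standard. They satisfy $\|Y\|\le\kappa\|D\|$ with $\kappa=\sqrt{J+1}$.

*Claim. If $D\in\mathcal D_k$ and $Y=(D,P)$ fails no test, then (10) holds for some representation $\pi$.*

For $\alpha\in\mathcal A^r$ with components $\alpha_i=\sum_j\alpha_{ij}a_j$, define the row vector

$$Y[\alpha]=\sum_{i,j}\alpha_{ij}\,(\text{row }i\text{ of }Y^j).$$

Let $D_i$ denote row $i$ of $D$. A recommended $Y$ has $Y[\alpha]=\sum_iD_i\pi(\alpha_i)$, and hence $Y[\alpha a_j]=Y[\alpha]\pi(a_j)$. So the inequality $\|Y[\alpha a_j]\|\le\|Y[\alpha]\|$ is a test for every $\alpha$ and $j$.

If $Y$ fails no test, then $Y[\alpha]=0$ implies $Y[\alpha a]=0$ for all $a\in\mathcal A$. Since $D$ has rank $k$, the map $\alpha\mapsto Y[\alpha]$ is onto $\mathbb R^{1\times k}$. The formula

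$$Y[\alpha]\,\pi(a):=Y[\alpha a]$$

therefore defines a representation $\pi$. Taking $\alpha$ with $I$ in position $i$ and zeros elsewhere gives (10), row by row. This proves the claim.

*The pair $(\chi,\chi)$.* Take as block sizes the elements of $S$ below $2r$. They generate $S$, so a representation of size $k$ exists if and only if $k\in S$. Recommend all matrices (10) with $\pi$ standard.

For $k\in S$, any fixed standard $\pi$ gives a linear response that produces only recommended matrices. For $k\notin S$, we have $k<r$, and by the claim every element of $\mathcal Y_k=\mathcal D_k\times\mathbb R^{p\times k}$ fails a test.

Now apply Lemma 8. For $k\in S$, the linear response has value at most $\delta$. For $k\notin S$, every response, including the zero response, has value in $[1-\delta,1]$. This proves (a) and (b).

*The pair $(0,\chi)$.* Add $r$ new blocks of size one to the previous list. For $b=1,\ldots,r$, let $z_b\in\mathcal A$ equal one in new block number $b$ and zero elsewhere. Expanding $z_b$ in the basis gives a fixed matrix $F_b$ such that $F_bY=D\pi(z_b)$ whenever (10) holds. Recommend those matrices (10), with $\pi$ standard, that satisfy

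$$\|F_bY\|\le\sqrt r\,\|\text{row }b\text{ of }F_bY\|,\qquad b=1,\ldots,r.\tag{11}$$

Each inequality (11) is then a test.

For $k\in S$, a fixed standard $\pi$ that avoids the new blocks gives a linear response with recommended matrices, since $F_bY=0$.

For arbitrary $k$, label each column of $D$ by the row index $b$ of one of its entries of largest modulus. Let $\pi$ be the diagonal representation that uses new block $b$ in the positions with label $b$. Then $F_bY$ keeps the columns of $D$ with label $b$ and sets the others to zero, so (11) holds. Thus a response with recommended matrices, possibly discontinuous, exists for every $k$.

It remains to obstruct continuous responses for $k\notin S$. Define the continuous functions $t_b(Y)=\langle D,F_bY\rangle$. Suppose that $D\in\mathcal D_k$ and that $Y$ fails no test. By the claim, $t_b(Y)=\operatorname{trace}\pi(z_b)$, which is the number of copies of new block $b$ in $\pi$. These integers are not all zero, since $k\notin S$. Moreover, if $D_b=0$, then row $b$ of $F_bY$ vanishes, so the test (11) gives $F_bY=0$ and $t_b(Y)=0$.

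Consequently, $Y$ lies in the relatively open set $\mathcal O_k\subset\mathcal D_k\times\mathbb R^{p\times k}$ defined by three conditions:

1. $t_b(Y)\ne1/2$ for every $b$.
2. $t_b(Y)>1/2$ for some $b$.
3. For every $b$, either $t_b(Y)<1/2$ or $D_b\ne0$.

The complement $\mathcal Y_k$ of $\mathcal O_k$ in $\mathcal D_k\times\mathbb R^{p\times k}$ is thus closed, and each of its elements fails a test.

The graph of every continuous response meets $\mathcal Y_k$. Otherwise, since $\mathcal D_k$ is connected, conditions 1 and 2 would give one index $b$ with $t_b(D,\Pi(D))>1/2$ on all of $\mathcal D_k$. But $k<r$, so $\mathcal D_k$ contains a matrix with $D_b=0$, which contradicts condition 3.

Lemma 8 now gives a game in which the responses constructed above have value at most $\delta$, while every continuous response of size $k\notin S$ has value in $[1-\delta,1]$. $\square$

*Proof of Theorem 4.* Let $g_\infty$ be the common limit. By (3), $g_{jk}\le g_k$ for all $j$, so no term of either sequence is below $g_\infty$. Put $c_0=g_\infty+\epsilon/2$ and raise all terms below $c_0$ to $c_0$. This preserves the assumptions and changes no term by more than $\epsilon/2$. We may therefore assume that $g_k=g_k^c=c_0$ for all $k\ge r$, where $r\ge2$.

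The constant pair $(1,1)$ is $r$-realizable, using $G_1=H_1=I$. Positive multiples of $r$-realizable pairs are $r$-realizable, by scaling the $H_j$. So is the termwise maximum of two such pairs. Indeed, let the two games share $D$ and have separate blocks of $P$. The value of a response is then the larger of the values of its two parts.

Now take the termwise maximum of the following finitely many pairs:

- the constant pair $(c_0,c_0)$;
- for each value $c>c_0$ of $g$, the pair $(c\chi,c\chi)$ with $S=\{k:g_k<c\}$;
- for each value $c>c_0$ of $g^c$, the pair $(0,c\chi)$ with $S=\{k:g_k^c<c\}$.

Each $S$ is closed under addition by (3) and contains all $k\ge r$, so Lemma 6 applies. The maximum equals $(g,\max\{g,g^c\})=(g,g^c)$, which is therefore $r$-realizable. Theorem 2, with accuracy $\epsilon/2$, completes the proof. $\square$

## 7. Conclusions

A fleet can always be split into groups, and its minimal gain eventually stops changing. Up to uniform approximation, these two facts describe all gain sequences, even when only one bit is unknown. Continuity of the control law can cost an arbitrary factor for a single plant, and also for infinitely many fleet sizes at once.

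Our plants are constructed for the purpose and are badly scaled, and we give no bound on their order in Theorem 4. We have not determined which sequences occur exactly, nor all possible behaviours of $\gamma_k^c$ as $k\to\infty$. It would also be useful to know whether $\gamma_k$ is monotone for special model sets such as $\{(A,B),(A,-B)\}$.

## 8. Appendix: Two Matrix Lemmas

**Lemma 7.** *Let $X\in\mathbb R^{a\times k}$, $V\in\mathbb R^{b\times k}$ and $X'\in\mathbb R^{a\times k'}$, with $XX^\top=X'X'^\top$ and $k'\ge a+b$. Then there is $V'\in\mathbb R^{b\times k'}$ such that $(X,V)(X,V)^\top=(X',V')(X',V')^\top$.*

*Proof.* The matrix on the left is positive semi-definite of order at most $k'$, so it has a factor $(\hat X,\hat V)$ with $k'$ columns. Since $\hat X\hat X^\top=X'X'^\top$, there is an orthogonal $O$ with $X'=\hat XO$. Take $V'=\hat VO$. $\square$

**Lemma 8.** *Suppose that all recommended matrices satisfy $\|Y\|\le\kappa\|D\|$. For finitely many $k$, let $\mathcal Y_k\subset\mathcal D_k\times\mathbb R^{p\times k}$ be a closed set in which every element fails some test. Then, for every $\delta>0$, there is a static game with $f\le1$ everywhere, $f\le\delta$ on the non-zero recommended matrices and $f\ge1-\delta$ on each $\mathcal Y_k$.*

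*Proof.* Start with $H_1=I$ and $G_1=(I,\ \kappa\delta^{-1}[I_r\ \ 0])$. The ratio $\|H_1Y\|/\|G_1Y\|$ is at most one, and at most $\delta$ on recommended matrices. It tends to one as $\|P\|\to\infty$, uniformly for $D\in\mathcal D_k$. Hence it exceeds $1-\delta$ outside a compact part of each $\mathcal Y_k$.

Let $\bar Y$ belong to one of these compact parts, and let $E,F$ be a test that it fails. Put

$$H=F,\qquad G=(F,\ \delta^{-1}E,\ \theta I).$$

Again the ratio is at most one, and at most $\delta$ on recommended matrices. Since $E\bar Y=0$ and $F\bar Y\ne0$, a small $\theta>0$ makes the ratio exceed $1-\delta$ at $\bar Y$, and hence in a neighbourhood of $\bar Y$.

Finitely many such neighbourhoods cover the compact parts. The corresponding pairs $G,H$, together with $G_1,H_1$, satisfy (4) and form the required game. $\square$
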